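# Speed Limits for a Fixed Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The thermodynamic speed limit for training bounds entropy production from below by a Wasserstein-2 distance. The protocols that attain it reshape the potential at every instant, whereas a network is usually trained on a single loss that never changes. Here we ask for the speed limit of this smaller class. How little entropy can Langevin dynamics in one time-independent loss produce while carrying one weight distribution to another in a given time, both being matched to arbitrary precision? For three or more weights we determine this cost up to universal constants. It is the minimum, over transport plans, of the Benamou–Brenier action plus an *exposure*, which charges a route for crossing regions where the target has little mass. For convex losses, it follows that a fixed surrogate reaches the Bayesian posterior at the speed-limit time, using a constant multiple of the entropy of ordinary training. For non-convex losses, the cost can exceed both the Wasserstein and the relative-entropy bounds by an arbitrary factor.

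## 1 Introduction

Moving a probability distribution quickly has a thermodynamic price. An overdamped system at inverse temperature $\beta$ that goes from $\mu$ to $\nu$ in time $T$ produces entropy at least $\beta W_2^2(\mu,\nu)/T$, and suitable time-dependent driving attains this value [2, 3, 4]. Seroussi, Alemi, Helias and Ringel [1] turned this bound into a yardstick for deep learning. They observe that a run which saturates it cannot be improved by a surrogate loss. They also find regimes of Neural Tangent Kernel (NTK) training that miss it by a growing factor.

This raises a converse question: when training misses the bound, is there a better loss? Optimal protocols do not answer it, since a Wasserstein geodesic need not come from a fixed objective [5]. The closest result is that of Shiraishi and Saito [6], who proved that relaxation in a static potential produces at least the relative entropy $D(\mu\|\nu)$. Other bounds for relaxation involve properties of the given potential [7, 8]. The costs of internal clocks and of reliable operation have been studied for other classes of machines [9, 10, 11]. Noiseless transport by an autonomous vector field was constructed in [12], without minimizing dissipation. We know of no earlier result that determines the minimum over static potentials, even up to constants.

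Our main results are as follows:

- We show that the least entropy production of a fixed loss equals, up to universal constants, the value of a convex transport problem in which no potential appears. The constants do not depend on the dimension, the temperature or the distributions.
- We derive an inequality without slack constants that contains both the Wasserstein and the Shiraishi–Saito bounds.
- For log-concave targets, we find that these two bounds together are sharp up to constants. In general they are not, because barriers in the target must be paid for.
- For NTK dynamics with thermal fluctuations, the mean square error (MSE) is within a factor of two of the best fixed loss. It becomes asymptotically optimal where the Wasserstein yardstick rates it inefficient.

## 2 Speed limits for a fixed loss

Consider weights $\theta\in\mathbb R^P$ that follow

$$d\theta_t=-\nabla V(\theta_t)\,dt+\sqrt{2\beta^{-1}}\,dB_t,\qquad 0\le t\le T, \tag{1}$$

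with $0<\beta<\infty$, and let $p_t$ be their law. A *run* consists of a smooth time-independent loss $V$ with a normalizable Gibbs law $\pi\propto e^{-\beta V}$, and an initial law with $D(p_0\|\pi)<\infty$. We write $\nu(g)=\int g\,d\nu$.

### 2.1 Entropy production and the cost of a task

The entropy production of a run is

$$R=D(p_0\|\pi)-D(p_T\|\pi). \tag{2}$$

A task is a pair of probability laws $\mu,\nu$. We define its cost as

$$\mathcal R_T(\mu,\nu)=\inf\Big\{\liminf_{n\to\infty}R^{(n)}:\ \text{runs with }p_0^{(n)}\to\mu,\ p_T^{(n)}\to\nu\ \text{weakly}\Big\}. \tag{3}$$

Thus both ends must be matched to arbitrary precision. The function $\mathcal R_T$ is lower semicontinuous. Every run has $R\ge\mathcal R_T(p_0,p_T)$, so lower bounds on $\mathcal R_T$ apply to actual training.

The two known bounds [3, 6] pass to weak limits and give

$$\mathcal R_T(\mu,\nu)\ \ge\ \max\Big\{\frac{\beta}{T}W_2^2(\mu,\nu),\ D(\mu\|\nu)\Big\}. \tag{4}$$

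They are the two ends of a single family. For every run and every $s\in[0,T]$, we show in Appendix A.2 that

$$\boxed{\ \sqrt R\ \ge\ \sqrt{\beta/T}\;W_2(p_0,p_s)+\sqrt{D(p_s\|p_T)}\ } \tag{5}$$

The choices $s=T$ and $s=0$ recover (4). Intermediate times add a constraint: a cheap run cannot pass through states that are very unlikely under its own final law.

### 2.2 Speed limits from optimal transport with exposure

To capture this constraint particle by particle, we work with paths. A *plan* from $\mu$ to $\nu$ is a law $\Pi$ on paths $\omega\in H^1([0,1];\mathbb R^P)$ with $\omega_0\sim\mu$ and $\omega_1\sim\nu$. For a path $\omega$ and a function $g$, put

$$E(\omega)=\int_0^1|\dot\omega_u|^2du,\qquad \bar g(\omega)=\frac12 g(\omega_0)+\frac12\int_0^1 g(\omega_u)\,du .$$

The *action* and the *exposure* of a plan are

$$\mathcal E(\Pi)=\frac\beta T\,\mathbb E_\Pi E(\omega),\qquad \mathcal X(\Pi)=\sup_g\Big\{\mathbb E_\Pi\ln\bar g(\omega)-\ln\nu(g)\Big\}. \tag{6}$$

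The supremum runs over bounded continuous $g$ with $\inf g>0$. By monotone convergence, $g$ may also be taken lower semicontinuous. Choosing $g=1$ shows that $\mathcal X\ge0$. With $g(\omega_0)$ in place of $\bar g(\omega)$, the supremum would be the Donsker–Varadhan formula for $D(\mu\|\nu)$.

The exposure has a simple physical reading. A fixed loss has no deadline built into it, so at time $T$ some particles are still on their way. Reducing the stragglers on a route to a fraction $e^{-b}$ costs entropy of order $b$, and the target must have room for those that remain. Indeed, if $b(\omega)\ge0$ satisfies

$$\mathbb E_\Pi\big[e^{-b}\,\bar g\big]\le\nu(g)\ \text{ for all }g,\qquad\text{then}\qquad \mathcal X(\Pi)\le\mathbb E_\Pi\,b \tag{7}$$

by Jensen's inequality.

**Lower bound.** For any $P$ and any task with $\mathcal R_T<\infty$, there is a plan such that

$$\boxed{\ \mathcal E(\Pi)\le\mathcal R_T,\qquad \mathcal X(\Pi)\le 3\mathcal R_T+4\ } \tag{8}$$

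**Upper bound.** Let $P\ge3$, $0<\varepsilon\le\frac12$ and $A=10\varepsilon^{-2}$. For every plan,

$$\boxed{\ \mathcal R_T\le(1+7\varepsilon)\,\mathcal E(\Pi)+A\big(\mathcal X(\Pi)+7\ln A\big)\ } \tag{9}$$

These are proved in Appendices A and B. Taking $\varepsilon=\frac12$ gives our main result. For $P\ge3$, all probability laws $\mu,\nu$, and all $\beta,T$,

$$\boxed{\ \frac{\mathcal S_T}4-1\ \le\ \mathcal R_T(\mu,\nu)\ \le\ 40\,\mathcal S_T+1040,\qquad \mathcal S_T=\inf_\Pi\big\{\mathcal E(\Pi)+\mathcal X(\Pi)\big\}\ } \tag{10}$$

The problem defining $\mathcal S_T$ is convex in $\Pi$. Without the exposure, its value would be $\beta W_2^2/T$. We have not optimized the constants.

#### 2.2.1 Implications for training

Two consequences hold for every task.

**(i)** Suppose that some Wasserstein-optimal plan has finite exposure, that $0<W_2<\infty$, and that $P\ge3$. Then (4) and (9) give $\mathcal R_T/(\beta W_2^2/T)\to1$ as $\beta/T\to\infty$. In this limit, fixed losses attain the Wasserstein bound with its exact constant.

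**(ii)** One might add auxiliary weights to act as a clock and imitate a time-dependent protocol. Projecting a plan onto the original weights increases neither its action nor its exposure, so (8) still holds. Such a clock can therefore improve only the constants. Conversely, if $P\le2$, the upper bound holds once idle weights are added.

## 3 Case studies

We now evaluate the cost in three settings. The derivations for the first two are in Appendix C.

### 3.1 Convex losses

Let $P\ge3$, let $\nu$ have a log-concave density, and let $\mu$ have a finite second moment. The Wasserstein geodesic then has exposure at most $D(\mu\|\nu)+1$. Together, (4) and (9) give

$$\max\Big\{\frac{\beta W_2^2}T,\ D(\mu\|\nu)\Big\}\ \le\ \mathcal R_T\ \le\ 5\,\frac{\beta W_2^2}T+40\,D(\mu\|\nu)+1100 . \tag{11}$$

Consider the Langevin setting of [1], with prior $\mu\propto e^{-\beta\|\theta\|^2}$ and posterior $\nu\propto e^{-\beta(\|\theta\|^2+\mathcal L)}$. Take $\mathcal L$ convex, as in linear or logistic regression. Ordinary training reaches $\nu$ as $T\to\infty$ and produces the entropy $R_\infty=D(\mu\|\nu)$. Its speed limit is $T_{\rm SL}=\beta W_2^2/R_\infty$. Equation (11) becomes

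$$\boxed{\ R_\infty\max\Big\{1,\frac{T_{\rm SL}}T\Big\}\ \le\ \mathcal R_T\ \le\ 45\,R_\infty\max\Big\{1,\frac{T_{\rm SL}}T\Big\}+1100\ } \tag{12}$$

This answers the surrogate-loss question for convex $\mathcal L$. No fixed loss reaches the posterior with less entropy than ordinary training. However, some fixed loss reaches it, to any precision, by time $T_{\rm SL}$ with a comparable budget. This holds however ill-conditioned $\mathcal L$ is.

### 3.2 Losses with a barrier

Let $\varphi$ be 1-Lipschitz and let $B=\{0<\varphi<w\}$ be a layer of width $w$. Suppose that a mass $M=\mu(\varphi\le0)-\nu(\varphi<w)>0$ has to cross it. Then, in any dimension,

$$\boxed{\ \mathcal R_T(\mu,\nu)\ \ge\ \frac M4\,\ln\frac{\beta w^2}{T\,\nu(B)}-2\ } \tag{13}$$

In particular, the cost is infinite if $\nu(B)=0$.

For an example, take $\beta=1$, $\mu=\mathcal N(0,I)$ and $\nu\propto e^{-\mathcal L}\mu$. Let $\mathcal L$ depend only on the first weight $x$. It equals $\ln3$ for $x\le0$, equals $b$ for $0<x<1/b$, and vanishes for $x\ge1/b$.

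Then $D(\mu\|\nu)\le\mu(\mathcal L)<1$ and $W_2(\mu,\nu)\le1+\sqrt6$ for every $b$. On the other hand, $\nu(B)\le3e^{-b}/b$, and $M\to\frac14$ as $b\to\infty$. For large $b$ we obtain

$$\mathcal R_T\ge\tfrac1{20}\big(b-\ln(3bT)\big)-2 .$$

The bounds in (4) do not see this ridge, and a time-dependent protocol crosses it at cost $O(1/T)$. Every fixed loss needs either entropy of order $b$ or time exponential in $b$.

### 3.3 Neural Tangent Kernel dynamics

Consider a linearized network with MSE loss, restricted to its trained directions. Let $\lambda>0$ run over the NTK eigenvalues, and let $\Delta_\lambda$ be the corresponding mean initial residuals. Give each direction its thermal variance $1/(\beta\lambda)$ at initialization. Then $p_t$ is a translate of the Gaussian Gibbs law, and

$$R=\frac\beta2\sum_\lambda\Delta_\lambda^2(1-e^{-2\lambda T}),\qquad W_2^2=\sum_\lambda\frac{\Delta_\lambda^2}{\lambda}(1-e^{-\lambda T})^2,\qquad D(p_0\|p_T)=\frac\beta2\sum_\lambda\Delta_\lambda^2(1-e^{-\lambda T})^2 .$$

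The first two sums are those analyzed in [1]. Since $e^{-x}\le(1-e^{-x})/x$,

$$R-D(p_0\|p_T)=\beta\sum_\lambda\Delta_\lambda^2\,e^{-\lambda T}(1-e^{-\lambda T})\le\frac{\beta W_2^2}T .$$

With $T_{\rm SL}=\beta W_2^2/R$, the known bounds (4) already give

$$\frac{\mathcal R_T(p_0,p_T)}{R}\ \ge\ \max\Big\{\frac{T_{\rm SL}}T,\ 1-\frac{T_{\rm SL}}T\Big\}\ \ge\ \frac12 . \tag{14}$$

For quickly decaying residuals, [1] finds $T_{\rm SL}/T\to0$. In that regime the ratio in (14) tends to one. No fixed loss can avoid the early burst of entropy if it must reproduce the same final ensemble, thermal widths included.

## 4 Discussion

We have determined, up to universal constants, what it costs to train on a loss that does not change. Besides the distance travelled, one pays for the exposure of the routes to regions that the target leaves nearly empty. This second term is a relative entropy for log-concave targets, and it includes barrier heights in general.

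The upper bound is an existence statement and does not give a training algorithm. Its losses are non-convex and are built from knowledge of the target. The construction also uses the freedom in (3) at both ends, replacing the initial law by an arbitrarily fine quantization. We have not proved the upper bound for an exactly prescribed initial density. The lower bounds (5), (8) and (13) have no such restriction.

It would be interesting to find the sharp constants, and to decide whether (9) holds for two weights, where routes cannot pass each other. Another question is how the cost changes when the surrogate must be a sum of per-sample losses.

## References

1. I. Seroussi, A. A. Alemi, M. Helias and Z. Ringel. Speed limits for deep learning. arXiv:2307.14653, 2023.
2. J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84:375, 2000.
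3. E. Aurell, K. Gawędzki, C. Mejía-Monasterio, R. Mohayaee and P. Muratore-Ginanneschi. Refined second law of thermodynamics for fast random processes. *J. Stat. Phys.* 147:487, 2012.
4. T. Van Vu and K. Saito. Thermodynamic unification of optimal transport. *Phys. Rev. X* 13:011013, 2023.
5. D. Okanohara. A thermodynamic theory of learning I. arXiv:2601.17607, 2026.
6. N. Shiraishi and K. Saito. Information-theoretical bound of the irreversibility in thermal relaxation processes. *Phys. Rev. Lett.* 123:110603, 2019.
7. R. Bao, C. Du, Z. Cao and Z. Hou. Universal trade-off between irreversibility and intrinsic timescale in thermal relaxation with applications to thermodynamic inference. *Phys. Rev. E* 112:044134, 2025.
8. A. Auconi. Thermodynamic bounds from Otto–Villani functional inequalities. arXiv:2606.14329, 2026.
9. A. C. Barato and U. Seifert. Cost and precision of Brownian clocks. arXiv:1610.07960, 2016.
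10. S. J. Bryant and B. B. Machta. Energy dissipation bounds for autonomous thermodynamic cycles. arXiv:1903.06780, 2019.
11. P. M. Riechers, A. B. Boyd, G. W. Wimsatt and J. P. Crutchfield. Balancing error and dissipation in computing. *Phys. Rev. Research* 2:033524, 2020.
12. N. De Nitti and X. Fernández-Real. Optimal transport of measures via autonomous vector fields. arXiv:2405.06503, 2024.
13. T. Koyuk and U. Seifert. Thermodynamic uncertainty relation for time-dependent driving. *Phys. Rev. Lett.* 125:260604, 2020.
14. I. Neri, É. Roldán and F. Jülicher. Statistics of infima and stopping times of entropy production and applications to active molecular processes. *Phys. Rev. X* 7:011019, 2017.
15. L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
16. J. Moser. A Harnack inequality for parabolic differential equations. *Comm. Pure Appl. Math.* 17:101, 1964.
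17. G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19:1587, 1991.
18. R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128:153, 1997.

## A Derivation of the lower bounds

Throughout the appendices we set $\beta=T=1$ and write $\mathcal R$ and $\mathcal S$. This amounts to rescaling $\theta\mapsto\sqrt{\beta/T}\,\theta$, $t\mapsto t/T$ and $V\mapsto\beta V$, which preserves all the quantities compared above.

### A.1 Setting

Let $\mathsf L=\Delta-\nabla V\cdot\nabla$, and let $Q_t$ be its Markov semigroup, which is self-adjoint on $L^2(\pi)$. The diffusion does not explode, since $\pi$ is finite. We have $p_t=f_t\pi$ with $f_t=Q_tf_0$.

Call a function *tame* if it is smooth, positive, and constant outside a compact set. Approximate $f_0$ in $L^1(\pi)$ by tame densities whose entropies converge. Each $p_t$ then converges, and lower semicontinuity of $D(p_1\|\pi)$ gives $\limsup R^{(n)}\le R$. It therefore suffices to treat tame $f_0$, both in (5) and in the sequences of (3). By bounded, locally uniform approximation, tame $g$ suffice in (6) and in the Donsker–Varadhan formula.

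The entropy produced on $[s,t]$ is

$$R_{[s,t]}=\int_s^t p_\tau\big(|\nabla\ln f_\tau|^2\big)\,d\tau .$$

The functions $F_t$ used below are smooth, bounded above and away from zero, and lie in the domain of $\mathsf L$. Integration by parts gives

$$\frac d{dt}\,p_t(\ln F_t)=p_t\Big(\frac{\partial_tF_t+\mathsf LF_t}{F_t}-|\nabla\ln F_t|^2\Big), \tag{15}$$

$$p_t\Big(\frac{\mathsf LF_t}{F_t}\Big)=p_t\big(|\nabla\ln F_t|^2-\nabla\ln F_t\cdot\nabla\ln f_t\big). \tag{16}$$

Along the diffusion, put $Z_t=f_t(\theta_t)/f_0(\theta_0)$. For bounded $\phi$,

$$\mathbb E[\phi(\theta_0)Z_t]=\pi(\phi\,Q_tf_t)=p_{2t}(\phi),\qquad -\mathbb E\ln Z_t=R_{[0,t]} . \tag{17}$$

At $t=\frac12$, Jensen's inequality gives $p_0(\ln g)\le\ln p_1(g)+R$. This is the bound of [6].

### A.2 The combined inequality

Fix $0<s<1$, and put $k=1/s$, $a=W_2(p_0,p_s)$ and $b=D(p_s\|p_1)$. The two known bounds, applied on $[0,s]$ and on $[s,1]$, give

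$$a^2\le sR_{[0,s]},\qquad b\le R_{[s,1]} .$$

A third bound comes from rescaling time, as in thermodynamic uncertainty relations [13]. For tame $g$, take $F_t=Q_{1-kt}\,g$ on $[0,s]$. By (15) and (16),

$$\frac d{dt}p_t(\ln F_t)=p_t\big((k-1)\nabla\ln F_t\cdot\nabla\ln f_t-k|\nabla\ln F_t|^2\big)\le\frac{(k-1)^2}{4k}\,p_t\big(|\nabla\ln f_t|^2\big).$$

We have $F_s=g$ and $p_0(\ln F_0)\le\ln p_1(g)$. Integrating and optimizing over $g$ gives

$$b\le\frac{(1-s)^2}{4s}R_{[0,s]} .$$

Hence $2a\sqrt b\le(1-s)R_{[0,s]}$. Adding the bounds on $a^2$ and $b$ yields $(a+\sqrt b)^2\le R$, which is (5).

### A.3 A maximal form of the Shiraishi–Saito bound

Fix a tame $g$ with $p_1(g)=1$, and define

$$F_t=1+\int_0^{1-t}Q_\tau g\,d\tau,\qquad H=g+F_0 .$$

We claim that

$$p_0(\ln H)\le R+1+\ln3 . \tag{18}$$

By (17), $\mathbb E[Q_\tau g(\theta_0)\,Z_{(1-\tau)/2}]=p_{1-\tau}(Q_\tau g)=1$ for every $\tau\in[0,1]$. Also $Z_0=1$. Bounding the three terms of $H$ separately gives $\mathbb E[H(\theta_0)\inf_{t\le1}Z_t]\le3$.

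Write $1/Z_t=N_t/Z_1$, where $N_t=f_1(\theta_1)/f_t(\theta_t)$. Jensen's inequality and (17) give

$$p_0(\ln H)\le\ln3+R+\mathbb E\ln\sup_tN_t .$$

The last term is controlled as in the infimum law of [14]. Let $\mathbb P_\pi$ be the stationary path law, so that the run has law $\mathbb P=f_0(\theta_0)\mathbb P_\pi$. By reversibility, on $\sigma(\theta_\tau:t\le\tau\le1)$ the density of $\mathbb P$ with respect to $\mathbb P_\pi$ is $f_t(\theta_t)$. So $N_t$ is the density of $f_1(\theta_1)\mathbb P_\pi$ with respect to $\mathbb P$ on this $\sigma$-field.

Thus $N_t$ is a continuous reverse martingale of mean one. Doob's inequality gives $\mathbb P(\sup N>x)\le1/x$, and so $\mathbb E\ln\sup N\le1$. This proves (18).

### A.4 From the diffusion to a plan

The laws $p_t$ solve the continuity equation with velocity $v_t=-\nabla\ln f_t$, and $\int_0^1p_t(|v_t|^2)\,dt=R<\infty$. By the superposition principle [15, Theorem 8.2.1], there is a law $\Pi$ on solutions of $\dot\omega_t=v_t(\omega_t)$ whose marginals are $p_t$. It satisfies $\mathcal E(\Pi)=R$.

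To bound its exposure, we use a logarithmic estimate in the style of Moser [16]. We have $(\partial_t+\mathsf L)F_t=-g$ and $F_1=1$. Integrating (15) gives

$$\int_0^1p_t\Big(\frac g{F_t}+|\nabla\ln F_t|^2\Big)dt=p_0(\ln F_0)\le p_0(\ln H). \tag{19}$$

For a path $\omega$, set

$$I=\int_0^1\frac g{F_t}(\omega_t)\,dt,\qquad J=\int_0^1|\nabla\ln F_t|(\omega_t)\,|\dot\omega_t|\,dt .$$

Since $\partial_tF_t\le0$, we have $F_t(\omega_t)\le F_0(\omega_0)e^J$ for all $t$. Therefore

$$2\bar g(\omega)\le g(\omega_0)+F_0(\omega_0)\,e^JI\le H(\omega_0)\,e^{J+I}.$$

The inequality $xy\le x^2+y^2/4$, together with (19), gives $\mathbb E_\Pi(I+J)\le p_0(\ln H)+R/4$. Using (18),

$$\mathbb E_\Pi\ln\bar g\le2(R+1+\ln3)+\frac R4-\ln2\le3R+4 .$$

Hence $\mathcal X(\Pi)\le3R+4$.

Finally, take a sequence of runs attaining (3). Their plans have bounded action and tight initial laws, so they are tight on $C([0,1];\mathbb R^P)$. Any limit is a plan from $\mu$ to $\nu$. The action is lower semicontinuous. For fixed $g$, both $\mathbb E\ln\bar g$ and $\ln p_1(g)$ converge. This proves (8).

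## B Derivation of the upper bound

We build the loss from many narrow valleys, each carrying a one-dimensional diffusion. Each valley leaves some stragglers behind, and a duality argument shows that these can be compensated.

### B.1 Lanes

A *lane* consists of the following data:

- an interval $[0,\Lambda]$ with a probability measure $m=e^{-U}dz$, where $U$ is smooth;
- a smooth map $\gamma:[0,\Lambda]\to\mathbb R^P$ with $|\gamma'|<1$, constant near both ends;
- an initial subinterval $I_0$ on which $\gamma$ equals a point $x$, called the *start*.

Run the reflected diffusion $dz=-U'(z)\,dt+\sqrt2\,dB$ from the law $m(\cdot\,|I_0)$. The lane's *output* is the law of $\gamma(z_1)$, and its *price* is $-\ln m(I_0)$.

**Claim 1.** Let $P\ge3$. For finitely many lanes with starts $x_i$, outputs $\nu_i$ and prices $c_i$, and for positive weights $w_i$ summing to one,

$$\mathcal R\Big(\sum_i w_i\delta_{x_i},\ \sum_i w_i\nu_i\Big)\le\sum_i w_ic_i .$$

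*Proof.* Since $\mathcal R$ is lower semicontinuous, we may make changes that affect the starts, outputs and prices arbitrarily little.

Glue two copies of each interval into a circle, extending all data symmetrically. The diffusion on the circle folds onto the reflected one. Round off the two corners of $U$, keeping $U'$ bounded. By Girsanov's theorem, this changes the output arbitrarily little.

Because $P\ge3$, a $C^1$-small perturbation makes the maps $\gamma_i$ embeddings with disjoint images, still with $|\gamma_i'|<1$. Cut the circles into short arcs. The image of each arc is shorter than the arc itself. Restore the missing length by inserting a smooth embedded coil, inside a small ball that meets no other part of the curves. Parametrized by arclength, the new curves agree with the old ones at the cut points, so they are uniformly close to them.

We may thus regard the circles as a compact embedded one-dimensional manifold $\Gamma\subset\mathbb R^P$. Normalize $m=e^{-U}dz$ on $\Gamma$ so that the $i$-th circle has mass $w_i$. The initial law is $f_0m$ with $f_0$ bounded, and $m(f_0\ln f_0)=\sum_i w_ic_i$.

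Next we confine the weights to $\Gamma$ by a steep potential, in the spirit of [17]. Let $\mathsf p$ be the nearest-point projection on a thin tubular neighborhood $N$ of $\Gamma$. Choose a smooth compactly supported $\tilde U$ equal to $U\circ\mathsf p$ on $N$. Choose a smooth $\Phi$ that equals $\frac12\mathrm{dist}(\cdot,\Gamma)^2$ on $N$, is positive off $\Gamma$, and equals $|\theta|^2$ far away. Set

$$V_n=\tilde U+n\Phi,\qquad p_0^{(n)}\propto(f_0\circ\mathsf p)\,\mathbf 1_N\,\pi_n .$$

By Laplace's method, $\pi_n$ gives exponentially small mass to the complement of any neighborhood of $\Gamma$, and $\mathsf p_\#(\pi_n|_N)\to m$ in total variation. Consequently $p_0^{(n)}\to f_0m$ and

$$R^{(n)}\le D\big(p_0^{(n)}\,\|\,\pi_n\big)\longrightarrow\sum_i w_ic_i .$$

Moreover, $p_t^{(n)}\le C\pi_n$ for all $t$, with $C$ independent of $n$.

It remains to identify the final law. Let $h_t$ solve the backward equation $\partial_th+h''-U'h'=0$ on $\Gamma$, with arbitrary smooth terminal value $h_1$. Put $H_t=\chi\cdot(h_t\circ\mathsf p)$, where the cutoff $\chi$ is supported in $N$ and equals one near $\Gamma$.

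Near $\Gamma$ we have $\nabla\Phi\cdot\nabla H_t=0$, because $\mathsf p$ is constant along normal rays. There, $(\partial_t+\mathsf L_n)H_t$ is a smooth function independent of $n$. It vanishes on $\Gamma$, since $\Delta(h\circ\mathsf p)=h''$ on $\Gamma$. Elsewhere it is $O(n)$, on a set of exponentially small mass. Hence

$$p_1^{(n)}(H_1)-p_0^{(n)}(H_0)\to0,\qquad\text{so}\qquad p_1^{(n)}(H_1)\to m(f_0h_0).$$

Thus $p_1^{(n)}$ converges weakly to the time-one law of the diffusion on $\Gamma$. ∎

### B.2 A reliable lane along a given path

Put $K=1+2\varepsilon\le2$. Let $\eta$ be a smooth path that is constant near both ends, and extend it by constants to $u\in[-1,2]$.

**Claim 2.** For every $\kappa\ge1$, there is a lane with start $\eta_0$ and price at most $KE(\eta)+5\kappa$. Its output is the law of $\eta_u$, where $u$ has a density $q$ on $[-1,2]$ satisfying

$$q(u)\le12\kappa\,e^{-\varepsilon^2\kappa}\qquad\text{for }u\le1 .$$

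*Proof.* Define

$$r(u)=\int_0^u(|\dot\eta|^2+\kappa),\qquad z(u)=\int_{-1}^u\sqrt{r'},\qquad\gamma(z(u))=\eta_u,\qquad m=Z^{-1}e^{Kr(u)}du,$$

with $Z$ the normalization, and take $I_0=\{u\le0\}$. Then $|\gamma'|<1$. Write $r_*=r(2)=E(\eta)+2\kappa$. Since $r'\ge\kappa$, with equality outside $[0,1]$,

$$(1-e^{-1})\frac{e^{Kr_*}}{K\kappa}\le Z\le\frac{e^{Kr_*}}{K\kappa},\qquad m(I_0)\ge(1-e^{-1})\,e^{-Kr_*}.$$

The price is therefore at most $Kr_*+1\le KE(\eta)+5\kappa$.

Let $f_t$ be the density of the diffusion with respect to $m$. Let $q_t=f_te^{Kr}/Z$ be its density with respect to $du$. In the coordinate $r$, the generator is $r'(\partial_r^2+K\partial_r)$. With $\rho=du/dr\le1/\kappa$, this gives

$$\rho\,\partial_tq=\partial_r^2q-K\partial_rq,\qquad \partial_rq=Kq\ \text{ at both ends}. \tag{20}$$

Initially $q_0\le4\kappa e^{Kr}\mathbf 1_{r\le0}$. One-dimensional diffusions preserve monotonicity, so $f_t$ is nonincreasing. Its mean is one, so it is at most one at the right end. Hence $q_t\le4\kappa$ at $r=r_*$ for all $t$.

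We now construct a supersolution. Put $\zeta=\varepsilon(1+\varepsilon)\kappa$ and

$$j(r)=\zeta\int_r^{r_*}e^{-(1+\varepsilon)(s-r)}\rho(s)\,ds,\qquad\Psi(r)=\exp\int_0^rj .$$

Then $0\le j\le\varepsilon$ and $j'=(1+\varepsilon)j-\zeta\rho$. It follows that

$$\Psi''-K\Psi'=\big(-\zeta\rho+j(j-\varepsilon)\big)\Psi\le-\zeta\rho\,\Psi .$$

Therefore

$$\hat q_t=4\kappa\big(e^{-\zeta t}\,\Psi(r)+e^{K(r-r_*)}\big)$$

is a supersolution of (20). It dominates $q$ at $t=0$, because $\Psi\ge e^{Kr}$ for $r\le0$. It also dominates $q$ at the right end. At the left end it satisfies $\partial_r\hat q\le K\hat q$, which is the required sign for the reflecting condition. The comparison principle gives $q_t\le\hat q_t$.

Integrating the equation for $j$, and using $\int_0^{r(1)}\rho\,dr=1$, gives $\ln\Psi(r(1))\le(\varepsilon+\zeta)/(1+\varepsilon)$. Since $\Psi$ is nondecreasing, for $u\le1$ we obtain

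$$q_1(u)\le4\kappa\big(e^{\varepsilon}e^{-\varepsilon^2\kappa}+e^{-K\kappa}\big)\le12\kappa\,e^{-\varepsilon^2\kappa}. \qquad∎$$

### B.3 Matching the target

Fix a plan $\Pi$ with finite action and exposure, and let $c_*$ be the right side of (9). Suppose for contradiction that $\mathcal R(\mu,\nu)>c_*$.

**Separation.** Consider the triples $(\sum w_i\delta_{x_i},\sum w_i\nu_i,c)$ formed from finitely many lanes, with $c\ge\sum w_ic_i$. They form a convex set. By Claim 1 and lower semicontinuity, its weak closure does not contain $(\mu,\nu,c_*)$.

Separate this point from the closure by the Hahn–Banach theorem. The functional has the form $\nu'(h)-\mu'(\psi)-\alpha c$, with $h,\psi$ bounded and continuous. We have $\alpha\ge0$, because $c$ can be increased freely. Since all prices are nonnegative, increasing $\alpha$ slightly preserves the separation, so we may assume $\alpha>0$. After rescaling and shifting $\psi$ by a constant, we get

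$$\nu(h)-\mu(\psi)>c_*,\qquad\text{while}\qquad\nu'(h)-\psi(x)\le c \tag{21}$$

for every lane with start $x$, output $\nu'$ and price $c$.

For a path $\eta$, define

$$d(\eta)=\frac12\big(h(\eta_1)-h(\eta_0)\big)_++\frac12\int_0^1\big(h(\eta_1)-h(\eta_u)\big)_+du .$$

The lane of Claim 2 has $\nu'(h)\ge h(\eta_1)-24\kappa e^{-\varepsilon^2\kappa}d(\eta)$. Choose

$$\kappa=2\varepsilon^{-2}\ln\big(24\varepsilon^{-2}(1+d(\eta))\big).$$

Since $xe^{-x/2}\le1$, the subtracted term is at most one. Recalling that $A=10\varepsilon^{-2}\ge40$, we deduce from (21) that

$$h(\eta_1)-\psi(\eta_0)\le KE(\eta)+A\ln(1+d(\eta))+A\ln(3A). \tag{22}$$

Both sides are continuous on $H^1$, so (22) holds for all $H^1$ paths.

**The gain from continuing a path.** Define

$$G(y)=\sup_{\eta:\ \eta_0=y}\Big\{h(\eta_1)-h(y)-\frac K\varepsilon E(\eta)-A\ln(1+d(\eta))\Big\}.$$

The constant path shows that $G\ge0$, and clearly $G\le2\sup|h|$. Writing $\eta$ as $y$ plus a path from the origin exhibits $G$ as a supremum of continuous functions. So $G$ is lower semicontinuous. We use it in two ways.

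First, follow a path $\omega$ during $[0,1-\varepsilon]$, and then a path $\eta$ starting at $\omega_1$ during $[1-\varepsilon,1]$. The concatenation has energy $E(\omega)/(1-\varepsilon)+E(\eta)/\varepsilon$. Since $(h(\eta_1)-h(\eta_0))_+\le2d(\eta)$, it also satisfies

$$1+d\le1+d(\omega)+3d(\eta)\le3\,(1+d(\omega))(1+d(\eta)).$$

Apply (22) to the concatenation and take the supremum over $\eta$. This gives

$$h(\omega_1)+G(\omega_1)-\psi(\omega_0)\le\frac K{1-\varepsilon}E(\omega)+A\ln(1+d(\omega))+A\ln(9A). \tag{23}$$

Second, we bound $d(\omega)$ in terms of $G$. For $u<1$, put $d_u=(h(\omega_1)-h(\omega_u))_+$. Let $\eta$ be the restriction of $\omega$ to $[u,1]$, rescaled to unit time. Then $E(\eta)\le E(\omega)$ and $d(\eta)\le d_u+d(\omega)/(1-u)$. The definition of $G(\omega_u)$ gives

$$d_u\le G(\omega_u)+\frac K\varepsilon E(\omega)+A\ln\big(1+d_u+d(\omega)\big)+A\ln\frac1{1-u}.$$

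Average over $u$ with the measure $\frac12\delta_0+\frac12du$. By Jensen's inequality,

$$d(\omega)\le\bar G(\omega)+\frac K\varepsilon E(\omega)+A\ln(1+2d(\omega))+\frac A2 .$$

Now $A\ln(1+2d)\le A\sqrt{2d}\le d/2+A^2$. Absorbing $d/2$ on the left, we find

$$1+d(\omega)\le3A^2\,\big(1+\bar G(\omega)\big)\big(1+E(\omega)\big). \tag{24}$$

**Conclusion.** Insert (24) into (23) and average over $\Pi$. The definition of the exposure, with $g=1+G$, bounds $\mathbb E_\Pi\ln(1+\bar G)$ by $\mathcal X+\ln(1+\nu(G))$. Hence

$$\nu(h)-\mu(\psi)\le\frac K{1-\varepsilon}\,\mathcal E+A\mathcal X+\big[A\ln(1+\nu(G))-\nu(G)\big]+A\ln(1+\mathcal E)+A\ln(27A^3).$$

For $0<t\le A$ and $x\ge0$, we have $A\ln(1+x)\le tx+A\ln(A/t)$. With $t=1$, the bracket is at most $A\ln A$. With $t=\varepsilon$, the next term is at most $\varepsilon\mathcal E+2A\ln A$. Finally, $K/(1-\varepsilon)\le1+6\varepsilon$ and $27\le A$. Therefore

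$$\nu(h)-\mu(\psi)\le(1+7\varepsilon)\,\mathcal E+A\mathcal X+7A\ln A=c_* .$$

This contradicts (21) and proves (9).

## C Derivations for the case studies

### C.1 Log-concave targets

Assume $D(\mu\|\nu)<\infty$, since otherwise (11) is immediate from (4). Let $S$ be the Brenier map from $\mu$ to $\nu$, and put $S_u=(1-u)\,\mathrm{id}+uS$. Let $\Pi$ be the law of the path $\omega_u=S_u(x)$ for $x\sim\mu$. Then $\mathcal E(\Pi)=W_2^2$.

We use McCann's change of variables [18]. The law $\mu_u$ of $\omega_u$ has a density, and

$$\mu_u(S_u(x))\det\nabla S_u(x)=\mu(x)\qquad\text{for }\mu\text{-almost every }x,$$

where $\nabla S_u$ is the Alexandrov derivative and measures are identified with their densities. Concavity of $\ln\nu$ and of $\ln\det$ gives

$$\nu(S_u(x))\det\nabla S_u(x)\ge\nu(x)^{1-u}\big[\nu(S(x))\det\nabla S(x)\big]^u=\nu(x)^{1-u}\mu(x)^u .$$

Hence $(\mu_u/\nu)(\omega_u)\le e^{b}$, where $b=\ln\max\{1,(\mu/\nu)(\omega_0)\}$. For every $u$ and every $g\ge0$, it follows that

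$$\mathbb E_\Pi\big[e^{-b}g(\omega_u)\big]\le\mathbb E_\Pi\big[(g\,\nu/\mu_u)(\omega_u)\big]\le\nu(g).$$

By (7) and the inequality $x\ln x\ge-1/e$, we obtain $\mathcal X(\Pi)\le\mathbb E_\Pi b\le D(\mu\|\nu)+1/e$. Equation (9) with $\varepsilon=\frac12$ now gives (11).

### C.2 Barriers

Assume first that $\nu(B)>0$. Take $g=1+\mathbf 1_B/\nu(B)$, which is lower semicontinuous and has $\nu(g)=2$.

Under any plan, with probability at least $M$ the path starts in $\{\varphi\le0\}$ and ends in $\{\varphi\ge w\}$. By Cauchy–Schwarz, such a path spends time at least $w^2/E(\omega)$ in $B$. Using $E\ge\ln(2E)$, it therefore satisfies

$$E(\omega)+\ln\bar g(\omega)\ge E(\omega)+\ln\frac{w^2}{2\nu(B)E(\omega)}\ge\ln\frac{w^2}{\nu(B)} .$$

The left side is nonnegative on every path. Hence

$$\mathcal S\ge M\ln\frac{w^2}{\nu(B)}-\ln2 .$$

The lower bound in (10), which holds for every $P$, gives (13) once the units are restored. If $\nu(B)=0$, the same argument applies with $\nu(B)$ replaced by any positive number, and so $\mathcal R=\infty$.
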